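# Limits of constant-time neighbor distances in privacy preserving genome-wide association studies

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The neighbor method for differentially private GWAS scores a SNP by the number of participants whose genotypes must change to reverse its significance. Simmons and Berger computed this distance exactly, in a constant number of operations, for the allelic test at all thresholds above about 1. We ask whether their guarantee extends to Pearson's genotypic test or to much smaller thresholds.

**Results:** Neither extension is possible in a model with unit-cost arithmetic, roots, rounding and any fixed set of semialgebraic subroutines, where stored constants have $O(\log n)$ bits. At every fixed positive rational threshold, the exact genotypic distance for cohorts of size $n$ needs $\Omega(\log\log\log n)$ operations in the worst case. If up to 1% of the calls at a SNP may be missing, constant time needs a precomputed table of size $n^{\Omega(1)}$, even for a fixed cohort. The same time bound holds for the allelic test if thresholds may be as small as a fixed negative power of the sample size. The proofs rest on a lower bound for coprimality testing that allows square roots together with rounding. The results do not apply to approximate distances.

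**Supplementary information:** The proof of Theorem 2 follows the references.

## 1 Introduction

Statistics published by a genome-wide association study (GWAS) can reveal who took part in it (Homer *et al.*, 2008). Differential privacy limits this risk, and the neighbor method of Johnson and Shmatikov (2013) is among the most accurate ways to select associated SNPs under that constraint. It requires solving a small integer optimization problem at every SNP. An arbitrary approximation to the optimum need not preserve the privacy guarantee, so exact algorithms have received particular attention.

Simmons and Berger (2016) solved this problem for the allelic test in a number of operations that does not depend on the size of the study. They solve a continuous relaxation with the quadratic formula and then round the solution. Pearson's genotypic test, the other statistic commonly used in this literature, looks like a natural next case. It is also a rational function of six counts, and its relaxed problem has only four variables.

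Here we show that the approach cannot be carried over. No bounded number of rounds of relaxing and rounding gives the exact genotypic distance, whichever semialgebraic relaxations are used.

### 1.1 Previous work

Uhler *et al.* (2013) and Yu *et al.* (2014) studied private release of the genotypic statistic. Yu and Ji (2014) computed allelic neighbor distances when the controls are public. Simmons and Berger (2016) protected both cohorts and achieved constant time for thresholds $\omega\ge 2N/(2N-1)$, where $N$ is the sample size. Yamamoto and Shibuya (2021) treated the transmission disequilibrium test. We know of no earlier lower bound on the cost of these distances.

Greatest common divisors are a familiar special case of integer programming (Eisenbrand and Rote, 2001). Mansour *et al.* (1991a) proved that testing coprimality of integers up to $n$ takes $\Omega(\log\log\log n)$ rational operations and roundings. Larger bounds for integer operations are given by van den Dries and Moschovakis (2009). Those results do not cover algorithms like that of Simmons and Berger, which take square roots. Nor can the roots be simulated in constant time, since even recognizing perfect squares takes unboundedly many rational operations and roundings (Mansour *et al.*, 1991b).

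Our proof borrows several ideas. Just *et al.* (1989) used arithmetic progressions to prove lower bounds for integer division. Making a polynomial nearly constant modulo one on subprogressions is standard in additive combinatorics (Gowers, 2001), and Leng *et al.* (2024) describe how this removes nested roundings. We need a version whose loss in the exponent is polynomial in the degree, which we derive by Vinogradov's method. Our treatment of algebraic functions follows an idea of Bombieri and Pila (1989).

## 2 Our contributions

We first construct genotype tables whose neighbor distance reveals whether two given integers are coprime (Theorem 1). The construction works at any fixed positive rational threshold, including one chosen for genome-wide significance.

Second, we prove that a dense set of integers recognized with few algebraic operations, roundings and small lookups contains a long arithmetic progression (Theorem 2). This extends the coprimality bound of Mansour *et al.* to a model with roots, semialgebraic subroutines and precomputed tables.

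Together these give a tradeoff between time and table size for the exact genotypic distance (Theorem 3). They also show that the threshold restriction in the allelic algorithm cannot be weakened to $\omega\ge N^{-\gamma}$ for any $\gamma>0$ (Theorem 4).

## 3 Methods

### 3.1 Neighbor distance

A SNP is described by a table $\rho=(r_0,r_1,r_2;s_0,s_1,s_2)$, where $r_j$ cases and $s_j$ controls carry $j$ copies of a fixed allele. Put $n_j=r_j+s_j$, $R=\sum r_j$, $S=\sum s_j$ and $N=R+S$. The genotypic and allelic statistics are

$$\chi^2=\sum_j\frac{(r_jS-s_jR)^2}{RSn_j},\qquad Y=\frac{2N(xS-yR)^2}{RS(x+y)(2N-x-y)},$$

where $x=2r_0+r_1$ and $y=2s_0+s_1$. Terms with denominator zero are taken to be zero. A table is significant if its statistic exceeds $\omega$.

**Definition 1.** The neighbor distance of a table is the least number of changes, each to one participant's genotype, that reverses its significance.

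If some calls are missing, the table counts only called genotypes, so $R$ and $S$ vary between SNPs. One may either keep the missing calls fixed or let a change create or fill in a missing call. Our genotypic results hold under both conventions. The proofs also apply if a significant table must be brought strictly below $\omega$.

### 3.2 Model of computation

Fix a finite set of *primitives*. A primitive is a function $\mathbb R^m\to\mathbb R$ whose graph is a Boolean combination of sign conditions on integer polynomials. We always include the four arithmetic operations, and we set undefined values to zero. Square roots and minima are other examples. By quantifier elimination, so is the optimal value of any fixed continuous optimization problem described by integer polynomials in its variables and parameters.

**Definition 2.** A *program* of depth $T\ge1$ and width $W\ge2$ is a rooted tree of depth at most $T$. Each internal node computes one real number, which is

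- an integer constant,
- a primitive applied to inputs or earlier numbers, or
- the floor of an input or earlier number.

The node also has a partition of $\mathbb R$ into at most $W$ intervals, and the interval containing the new number determines the next node. A leaf outputs an available number, or accepts or rejects.

Comparisons need width 3, so the algorithm of Simmons and Berger has constant depth and width. Reading from a table with $W$ entries is a $W$-way branch followed by a constant. The program may depend arbitrarily on the cohort size, so preprocessing is free.

We will require constants to have polynomial magnitude. Some such restriction is necessary, because unrestricted constants allow any integer function on a finite set of integers to be computed in constant time (Lürwer-Brüggemeier and Ziegler, 2007, Corollary 6).

### 3.3 Rewriting the genotypic statistic

Let $d_j=r_j-s_j$, $d_+=\sum_j\max(d_j,0)$ and $d_-=\sum_j\max(-d_j,0)$.

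**Lemma 1.** Suppose $R$, $S$ and $\sigma=d_++d_-$ are positive, and put $\alpha=N/\sigma$. Then

$$\chi^2=\frac{4d_+d_-N+\sigma^2E}{N^2-(R-S)^2},\qquad\text{where }E=\sum_j\frac{(n_j-\alpha|d_j|)^2}{n_j}.$$

In particular, $\chi^2\ge4d_+d_-/N$.

*Proof.* Put $D=R-S=d_+-d_-$. We have $r_jS-s_jR=(d_jN-n_jD)/2$ and $4RS=N^2-D^2$. Hence

$$(N^2-D^2)\chi^2=N^2\sum_j d_j^2/n_j-ND^2.$$

Expanding $E$ gives $N^2\sum_j d_j^2/n_j=\sigma^2(E+N)$. Finally, $\sigma^2-D^2=4d_+d_-$. ∎

The fastest way to lose significance is to reduce $d_+$ and $d_-$. We will arrange that, at the last step, success depends on making $E$ very small. This forces $n_1/|d_1|$ to be a very good rational approximation to $\alpha$.

### 3.4 Encoding coprimality in a SNP

Write $\omega=\omega_1/\omega_2$ with positive integers $\omega_1,\omega_2$. Implied constants in this subsection depend only on $\omega$.

> **Algorithm 1.** Builds a table from a pair of integers
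>
> **Require:** Integers $a,b$ with $b\equiv1\pmod{2\omega_2}$ and $b^2\le a\le b^{5/2}$.
>
> 1. Define integers $p,q$ by $p+q\sqrt{b(b-1)}=\big(2b-1+2\sqrt{b(b-1)}\big)^6$.
> 2. Let $m=\omega_1a$, $c_+=m(p-(b-1)q)$ and $c_-=m(p+(b-1)q)$.
> 3. Let $\sigma=c_++c_-$, $\Delta=c_--c_+$ and $N=\omega(b-1)+4c_+c_-/\omega$.
> 4. Let $R=(N-\Delta)/2$, $S=(N+\Delta)/2$ and $\alpha=N/\sigma$.
> 5. Let $u=\sigma/\omega=2\omega_2ap$ and $z=\lfloor(\alpha-1)c_+/2\rfloor$.
>
> **return** $u$ and the table $\rho$ with
>
> $(r_0,r_1,r_2)=(z+c_++u,\ 1,\ R-z-c_+-u-1)$,
>
> $(s_0,s_1,s_2)=(z-u,\ u,\ S-z)$.

**Theorem 1.** If $b$ is sufficiently large in terms of $\omega$, Algorithm 1 returns a valid table with $\chi^2>\omega$. Its genotypic neighbor distance is at most $2u$ if and only if $\gcd(a,b)>1$.

*Proof.* Taking norms in step 1 gives $p^2-b(b-1)q^2=1$. Therefore

$$\gcd(p,b)=1,\qquad c_+c_-=m^2\big(1+(b-1)q^2\big).$$

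Both $N$ and $\Delta$ are even integers. Since $p\asymp b^6$ and $q\asymp b^5$,

$$\sigma,c_-,u\asymp ab^6,\qquad c_+,\alpha\asymp ab^5,\qquad z\asymp a^2b^{10},\qquad N\asymp a^2b^{11}.$$

Thus all entries of $\rho$ are positive integers. Its differences are $d_0=c_++2u$, $d_1=1-u$ and $d_2=-c_--u-1$, so $d_\pm=c_\pm+2u$.

Substituting the definitions gives two identities:

$$E_0:=\frac{\omega(N^2-\Delta^2)-4c_+c_-N}{\sigma^2}=\frac{\omega(b-1)\big(\omega^2(b-1)+4m^2\big)}{\sigma^2}\asymp b^{-11},$$

$$\theta:=\alpha-\frac ub=\frac{(b-1)(\omega^2b+4m^2)}{\omega b\sigma}\asymp ab^{-6}.$$

By Lemma 1, for a table with row sums $R,S$ and $d_\pm=c_\pm$, the sign of $\chi^2-\omega$ is the sign of $E-E_0$.

*Suppose $g=\gcd(a,b)>1$.* Put $r_1'=(u-b)/g$ and $s_1'=(u+b)/g$. These are integers with $1\le r_1'\le s_1'\le u$. Move $u$ cases out of column 0, sending $r_1'-1$ to column 1 and the rest to column 2. Move $u$ controls into column 0, taking $u-s_1'$ from column 1 and the rest from column 2.

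After these $2u$ changes, $d_\pm=c_\pm$. The deviation $n_j-\alpha|d_j|$ has absolute value at most 2 in column 0 and equals $-2b\theta/g$ in column 1. The three deviations sum to zero, so the one in column 2 has absolute value at most 3. Hence

$$E=O\left(\frac1z+\frac{b^2\theta^2}{u}+\frac1N\right)=O(b^{-27/2}).$$

For large $b$ this is less than $E_0$, so the new table has $\chi^2<\omega$.

*Conversely, suppose at most $2u$ changes give a table $\rho'$ with $\chi^2\le\omega$.* A change lowers each of $d_+$ and $d_-$ by at most one, so $d'_\pm\ge c_\pm$. Let $t=d_+'+d_-'-\sigma\ge0$. A change involving a missing call lowers $d_++d_-$ by at most one. There are therefore at most $t$ such changes, and $N'\le N+t$. Since $c_+\le c_-$,

$$4d_+'d_-'-\omega N'\ \ge\ 4c_+(c_-+t)-\omega(N+t)\ =\ (4c_+-\omega)t-\omega^2(b-1).$$

If $t\ge1$ this is positive, contradicting Lemma 1. So $t=0$. In particular $\rho$ itself, which has $t=4u$, is significant.

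It follows that exactly $2u$ changes were made and that each lowered $\sum_j|d_j|$ by two. The row sums are unchanged, so $E\le E_0$ for $\rho'$. Every change affecting column 1 lowered $|d_1|$, and $d_1$ was initially negative. Thus $1\le r_1'\le s_1'\le u$.

Put $\nu=r_1'+s_1'$ and $d=s_1'-r_1'$. Then

$$|\nu-\alpha d|\le\sqrt{2uE_0}=O(b^{-5/4}).$$

As $\alpha>u/b$, this gives $d\le3b$, and so $d\theta=O(b^{-5/2})$. Consequently $|\nu-ud/b|<1/b$, which forces $b\nu=ud$.

If $\gcd(a,b)=1$, then $\gcd(u,b)=1$, so $(\nu,d)$ is $(u,b)$ or $(2u,2b)$. The first is impossible because $\nu\equiv d\pmod 2$, while $u$ is even and $b$ is odd. The second gives $s_1'=u+b>u$. Hence $\gcd(a,b)>1$. ∎

### 3.5 Short programs and arithmetic progressions

Write $[M]=\{1,\dots,M\}$.

**Theorem 2.** Fix the primitives and a number $c_0\ge1$. There is a constant $C$ with the following property. Let $M\ge2$. Suppose a program of depth $T$ and width $W$, with constants of magnitude at most $M^{c_0}$, accepts exactly $\delta M>0$ of the inputs in $[M]$. Put $K=2^{2^{CT}}$. If $M^{1/K}\ge WK/\delta$, then the accepted inputs in $[M]$ contain an arithmetic progression with at least $M^{1/K}$ terms.

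*Proof.* This is proved in the Supplementary Materials.

**Corollary 1.** Let $M\ge2$ be squarefree, with all prime factors at most an integer $h$, and let $a_0$ be an integer. Suppose a program as in Theorem 2 decides, for $x\in[M]$, whether $\gcd(a_0+x,M)=1$. Then

$$2^{2^{CT+1}}\ge\frac{\log M}{\log(Wh)}.$$

*Proof.* The coprime inputs have density at least $\prod_{i=2}^h(1-1/i)=1/h$. A progression in $[M]$ with at least $h$ terms has difference less than $M$, so some prime factor of $M$ does not divide the difference. That prime divides $a_0+x$ for some term $x$. The coprime inputs therefore contain no such progression.

By Theorem 2, $M^{1/K}<WKh$. Hence $\log M<K\log(WKh)\le K^2\log(Wh)$. ∎

## 4 Results

### 4.1 The genotypic test

**Theorem 3.** Fix a rational $\omega>0$, the primitives and $c_0\ge1$. There is a constant $C$ such that the following holds for all sufficiently large $n$. Consider a cohort of $n$ cases and $n$ controls. Suppose a program of depth $T$ and width $W$, with constants of magnitude at most $n^{c_0}$, returns the exact genotypic neighbor distance of every table with $0.99n\le R,S\le n$. Then

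$$2^{2^{CT}}\ \ge\ \frac{\log n}{\log(W\log n)}.\tag{1}$$

*Proof.* For an integer $h$, let $M$ be the product of the primes up to $h$ that do not divide $2\omega_2$. Put $b=M^{\varphi(2\omega_2)}$, where $\varphi$ is Euler's function, so that $b\equiv1\pmod{2\omega_2}$. Choose the largest $h$ for which $b^{31/2}\le n$. Chebyshev's estimate gives $\log M\asymp h\asymp\log n$. Increasing $h$ by one multiplies $b$ by at most $(h+1)^{\varphi(2\omega_2)}$, so $n=b^{31/2+o(1)}$.

In Algorithm 1 we have $N=\omega(b-1)+\Lambda a^2$, where $\Lambda\asymp b^{11}$ does not depend on $a$. Set

$$a_0=\big\lfloor\sqrt{1.99\,n/\Lambda}\big\rfloor=b^{9/4+o(1)}.$$

For every $x\in[M]$, the pair $(a_0+x,b)$ is a valid input to Algorithm 1. The resulting table has $R,S=(0.995+o(1))n$.

With $b,p,q,a_0$ stored as constants, this table and $u$ can be computed from $x$ in $O(1)$ steps. Run the given program on the table and compare its output with $2u$. By Theorem 1, this decides whether $\gcd(a_0+x,M)=1$. The depth is $T+O(1)$, the width is $W$, and the constants have magnitude $M^{O(1)}$. Corollary 1 gives (1) after enlarging $C$. ∎

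### 4.2 Runtime and preprocessing

If $W$ is constant, or even as large as $\exp(\sqrt{\log n})$, then (1) gives

$$T=\Omega(\log\log\log n).$$

This applies in particular to any algorithm in our model that takes a table of arbitrary size as input, as the allelic algorithm does. No missing calls are needed for that conclusion.

If instead $T$ is bounded, (1) gives $W\ge n^{\gamma}$ for some $\gamma>0$. Conversely, a list of the answers for all of the at most $(n+1)^6$ tables gives constant time. So for a fixed cohort with up to 1% missing calls, polynomial table size is both necessary and sufficient for constant time.

### 4.3 The allelic test at small thresholds

**Theorem 4.** Fix $\gamma>0$, the primitives and $c_0\ge1$. Suppose a program with constants of magnitude at most $n^{c_0}$ takes a table and a rational threshold as input. If it returns the exact allelic neighbor distance whenever $N\le n$ and $\omega\ge N^{-\gamma}$, with $R$ and $S$ preserved by changes, then (1) holds for a constant $C$ and all large $n$.

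*Proof.* Let $b$ be a large product of the odd primes up to $h$, and let $b<a\le2b$. Put $\lambda=b^{\lceil4/\gamma\rceil}$, $R=\lambda a$, $S=\lambda b$ and $\omega=1/(6b^3)$. Then $\omega\ge b^{-4}\ge N^{-\gamma}$. Take the table with these row sums and with $r_0=s_0=0$, $r_1=\lfloor a/2\rfloor$ and $s_1=\lfloor b/2\rfloor$.

Every table within $(a+b)/5$ changes has $0<x+y<a+b$ and

$$Y\ge\frac{(xb-ya)^2}{ab(x+y)}.$$

Such a table therefore has $Y>\omega$ unless $xb=ya$, in which case $Y=0$. The starting table has $xb-ya\in\{a/2,(a-b)/2\}$, so it is significant.

If $\gcd(a,b)=1$, then $xb=ya$ requires $a+b$ to divide $x+y$. The distance then exceeds $(a+b)/5$. If $g=\gcd(a,b)>1$, then $g$ is odd, and the point $(x,y)=\frac{g-1}{2g}(a,b)$ is reached by changing at most $(a+b)/6$ heterozygotes.

The distance thus decides coprimality. Choose the largest $h$ with $3b\lambda\le n$, so that $\log b\asymp h\asymp\log n$, and apply Corollary 1 with $M=a_0=b$. ∎

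## 5 Conclusion

The constant-time guarantee of Simmons and Berger depends on both the statistic and the range of thresholds. For the genotypic test, rounding the relaxed solution already contains the problem of testing coprimality.

The bounds are asymptotic and grow very slowly, so they do not predict a slowdown on present datasets. They leave room for approximate scores with proved sensitivity, and for operations outside our model, such as bitwise ones. Our hard tables also have varying row sums. Theorem 3 therefore does not exclude small precomputed tables when every SNP has the same $R$ and $S$. The true growth rate of the cost of the exact genotypic distance remains open.

## Supplementary Materials

We prove Theorem 2 by following the program down its tree. At each node we pass to a shorter progression of inputs that all take the same branch, while nearly preserving the proportion accepted.

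Notation here is local. We write $e(t)=\exp(2\pi it)$, $\|t\|$ for the distance from $t$ to $\mathbb Z$, and $\mathbb E$ for a uniform average. The density of a set $A$ on $P$ is $|A\cap P|/|P|$. If we discard a fraction $\eta$ of $P$ and partition the rest, the density on some part is at least the original density minus $\eta$. We refer to this step as *cutting*. The number $k_0$ is a sufficiently large absolute constant.

### S1 An exponential sum estimate

Let $J_{s,k}(X)$ count the solutions in $[X]^{2s}$ of $\sum_{r=1}^s x_r^i=\sum_{r=1}^s y_r^i$ for all $1\le i\le k$. We use the explicit mean value theorem of Hua (1949), as stated in Steiner (2016, Section 1). For $X\ge2$ and $s\ge k(k+1)/4+lk$,

$$J_{s,k}(X)\le(7s)^{4sl}(\log X)^{2l}X^{2s-\frac12k(k+1)+\frac12k(k+1)(1-1/k)^l}.\tag{2}$$

We also use the standard bound (Davenport, 2005, proof of Lemma 3.1)

$$\sum_{|r|<Y}\min(Y,\|\theta r\|^{-1})=O\big((Y/q+1)(Y+q\log q)\big),\tag{3}$$

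valid when $|\theta-a/q|\le q^{-2}$ and $\gcd(a,q)=1$. The next proof is Vinogradov's bilinear argument (see Iwaniec and Kowalski, 2004, Section 8.5).

**Lemma 2.** Let $k\ge k_0$ and $Z\ge2$, and let $X$ be an integer with $Z^{k^7}\le X\le Z^{k^{10}}$. Suppose the real polynomial $G(t)=\sum_{i=0}^k\theta_it^i$ satisfies $|\mathbb E_{u,v\in[X]}e(G(uv))|\ge1/Z$. Then for each $1\le j\le k$ there is a positive integer $q\le Z^{k^7}$ with $\|q\theta_j\|\le Z^{k^7}X^{-2j}$.

*Proof.* Take $s=2k^3$ and $Y_i=sX^i$. Let $\mu$ be the distribution of $(u_1^i+\dots+u_s^i)_{i=1}^k$ for independent uniform $u_r\in[X]$. It is supported on $\prod_i[Y_i]$, and $\sum_m\mu(m)^2=X^{-2s}J_{s,k}(X)$.

Apply (2) with $l=k^2$. For large $k$ we have $(7s)^{4sl}\le2^{k^6}$, $\log X\le Z^k$ and $X^{k^2e^{-k}}\le Z$. Therefore

$$\Big(\sum_m\mu(m)^2\Big)\prod_iY_i\le Z^{2k^6}.\tag{4}$$

By Hölder's inequality there are numbers $\zeta_u$ of modulus one with

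$$Z^{-s}\le\mathbb E_u\big|\mathbb E_v\,e(G(uv))\big|^s\le\sum_m\mu(m)\Big|\mathbb E_u\,\zeta_u\,e\Big(\sum_{i=1}^k\theta_im_iu^i\Big)\Big|.$$

Raising this to the power $s$ and applying Hölder again gives

$$Z^{-s^2}\le\Big|\sum_{m,m'}\beta(m)\beta'(m')\,e\Big(\sum_{i=1}^k\theta_im_im_i'\Big)\Big|$$

for some $\beta,\beta'$ with $|\beta|,|\beta'|\le\mu$.

The matrix of this bilinear form is the tensor product of the $Y_i\times Y_i$ matrices $(e(\theta_im_im_i'))$. Their operator norms $\tau_i$ satisfy $\tau_i\le Y_i$. With $Y=Y_j$, inequality (4) yields $\tau_j/Y\ge Z^{-6k^6}$. Also, $\tau_j^2$ is at most the largest absolute row sum of the corresponding Gram matrix. That is at most the left side of (3) with $\theta=\theta_j$.

Put $Q=Z^{k^7}\le Y$. Dirichlet's theorem gives coprime $a,q$ with $1\le q\le Y^2/Q$ and $|q\theta_j-a|\le Q/Y^2$. If $q>Q$, then (3) gives

$$Z^{-12k^6}\le\tau_j^2/Y^2=O(\log(2Y)/Q)=O(Z^{2k-k^7}),$$

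which is false for large $k$. So $q\le Q$, as required. ∎

### S2 Polynomials modulo one

**Lemma 3.** Let $k\ge k_0$ and $H\ge2$ be integers, and let $g$ be a real polynomial of degree at most $k$. Suppose $A$ has density $\delta>6/H$ on a progression $P$ with $|P|\ge H^{k^{13}}$. Then there is a progression $P'\subseteq P$ of length $H$ such that:

- $A$ has density at least $\delta-6/H$ on $P'$;
- $|g-p-\gamma|\le1/8$ on $P'$, for a constant $\gamma$ and a polynomial $p$ of degree at most $k$ that takes integer values on $P'$.

*Proof.* Put

$$\varepsilon=H^{-3k},\qquad U=H^{k^3},\qquad V=U^{k^8},\qquad L_j=V^{2j+2}.$$

Cut $P$ to length $L_k$, losing at most $1/H$ in density. We then pass through stages $j=k,k-1,\dots$.

At stage $j$ we have a progression of length $L=L_j$, which we identify with $[L]$. The density $\delta'$ on it is at least $\delta-1/H-(k-j)/V\ge\delta-2/H$. On it, $g$ is within $(k-j)/V$ of $g_j+p_j$, where $\deg g_j\le j$, $\deg p_j\le k$, and $p_j$ takes integer values. If $j=0$, cutting to length $H$ finishes the proof. Otherwise let $\alpha$ be the coefficient of $x^j$ in $g_j$.

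*Case 1: some positive integer $q\le V$ has $\|q\alpha\|\le V/L^j$.* Cut into progressions of difference $q$ and length $L/V^2$, losing at most $1/V$ in density. In the new variable $t\in[L/V^2]$, the top term of $g_j$ is $\alpha q^jt^j$. Since $\|\alpha q^j\|\le(V/L)^j$, this is within $1/V$ of a fixed integer multiple of $t^j$. Move that multiple into $p_j$ and go to stage $j-1$.

*Case 2: there is no such $q$.* We show that progressions on which $g_j$ is nearly constant modulo one cover $[L]$ almost evenly.

Let $\psi(t)=\varepsilon^{-1}\max(0,1-\|t\|/\varepsilon)$. Its Fourier coefficients are $\hat\psi(0)=1$ and $\hat\psi(h)=(\sin(\pi\varepsilon h)/(\pi\varepsilon h))^2$. They sum to $1/\varepsilon$, and those with $|h|>U$ sum to at most $\varepsilon^{-2}/U$. Define

$$w(x,q)=\prod_{i=1}^j\psi\big(g_j(x+iq)-g_j(x)\big),\qquad Q=L/H^2.$$

We claim that for every $t\in[H]$,

$$\mathbb E_{y\in[L]}\big|\mathbb E_{q\in[Q]}\,w(y-tq,q)-1\big|\le1/H.\tag{5}$$

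Expand each factor of $w$ in its Fourier series. The term indexed by $(h_1,\dots,h_j)$ has phase

$$\Phi(y,q)=\sum_{i=0}^jh_i\,g_j\big(y+(i-t)q\big),\qquad h_0=-(h_1+\dots+h_j).$$

The zero index contributes 1. Indices with $\max_{i\ge1}|h_i|>U$ contribute at most $k\varepsilon^{-k-1}/U$ in total. Since $(k+1)\varepsilon^{-k-1}/U\le1/H$, it suffices to show that $\mathbb E_y|\mathbb E_qe(\Phi)|\le1/U$ for every remaining index.

Suppose this fails. The part of $\Phi$ of degree $j$ is $\alpha\Psi$, where $\Psi(y,q)=\sum_{i=0}^jh_i(y+(i-t)q)^j$. Note that $\Psi(y,0)=0$. The $j+1$ polynomials $(y+i-t)^j$ are linearly independent, by the Vandermonde determinant. So some $z\in\{0,\dots,j\}$ has

$$0<|\Psi(z,1)|\le2kU(2k+H)^k\le U^2.$$

By Cauchy–Schwarz,

$$\mathbb E_{y,q,q'}\,e\big(\Phi(y,q)-\Phi(y,q')\big)>U^{-2}.$$

Let $X=\sqrt L/U^2$. For $u,v\in[X]$, replacing $(y,q)$ by $(y+zuv,q+uv)$ changes this average by at most $2(k+H^2)/U^4\le U^{-2}/2$. Hence for some $y,q,q'$ the polynomial

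$$G(r)=\Phi(y+zr,q+r)-\Phi(y+zr,q')$$

satisfies $|\mathbb E_{u,v}e(G(uv))|\ge U^{-3}$. Its coefficient of $r^j$ is $\alpha\Psi(z,1)$.

As $V\le X\le V^{k+1}$, Lemma 2 applies with $Z=U^3$. It gives a positive integer $q_0\le U^{3k^7}$ with

$$\|q_0\Psi(z,1)\alpha\|\le U^{3k^7+4j}/L^j\le V/L^j.$$

Since $q_0|\Psi(z,1)|\le V$, this contradicts the assumption of Case 2 and proves (5).

Write $P_{x,q}=\{x+tq:t\in[H]\}$. By (5), every $F\subseteq[L]$ satisfies

$$\Big|\frac1{HQ}\sum_{x\in\mathbb Z}\sum_{q\in[Q]}w(x,q)\,|F\cap P_{x,q}|-|F|\Big|\le\frac LH.$$

Apply this to $[L]$ and to $A'=A\cap(L/H,\,L-L/H]$. The ratio of the two weighted sums is at least $(\delta'-3/H)/(1+1/H)\ge\delta'-4/H$. So some pair with $w(x,q)>0$ has

$$|A'\cap P_{x,q}|\ge(\delta'-4/H)\,|[L]\cap P_{x,q}|>0.$$

This progression meets $A'$ and has diameter less than $L/H$, so it lies in $[L]$. We take it as $P'$.

Because $w(x,q)>0$, the polynomial $g_j(x+tq)-g_j(x)$ is within $\varepsilon$ of an integer at $t=0,\dots,j$. Let $p^*(t)$ be the polynomial of degree at most $j$ interpolating those integers. By Newton's formula, $p^*$ takes integer values on $\mathbb Z$, and for $t\in[H]$,

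$$|g_j(x+tq)-g_j(x)-p^*(t)|\le\sum_{i=0}^j\binom ti2^i\varepsilon\le2(2H)^k\varepsilon\le1/16.$$

Take $p=p_j+p^*$, expressed in the original variable, and $\gamma=g_j(x)$. The total error is at most $1/16+k/V\le1/8$. ∎

### S3 The size of intermediate values

From now on, constants depend only on the primitives and $c_0$.

**Lemma 4.** There is a constant $C_1$ such that, on inputs in $[M]$, every number computed by the program has magnitude at most $B=M^{2^{C_1T^2}}$.

*Proof.* Let $\phi$ be a primitive and $x$ an argument. Some polynomial $G$ in the description of its graph has $G(x,\cdot)\not\equiv0$ and $G(x,\phi(x))=0$. Otherwise all the signs would persist for values near $\phi(x)$, and $\phi$ would not be a function. So the first $t$ computed numbers generate a number field of degree at most $C^t$.

We use standard properties of the absolute logarithmic height (Bombieri and Gubler, 2006, Chapter 1). The height of a sum or product of two numbers is at most the sum of their heights plus $\log2$. The height of a root of a nonzero polynomial is at most the sum of the heights of its coefficients plus $\log 2$. A number of degree $d$ and height $h$ has magnitude at most $e^{dh}$. A nonzero integer $r$ has height $\log|r|$.

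Let $h_t$ be the maximum of $c_0\log M$ and the heights of the first $t$ numbers. A primitive produces height at most $Ch_t$, and a floor produces height at most $C^th_t+\log2$. For $C$ large, $h_{t+1}\le C^{t+1}h_t$. All magnitudes are therefore at most $\exp(C^{T^2+T}c_0\log M)$. ∎

### S4 One step of a program

Say that $f:\mathbb R\to\mathbb R$ has *complexity* at most $D$ if its graph is a Boolean combination of sign conditions on nonconstant real polynomials whose degrees sum to at most $D$.

We use quantifier elimination in the following form (Basu *et al.*, 2006, Chapter 14). Suppose a first-order formula over $\mathbb R$ has a bounded number of variables, and the degrees of its polynomials sum to $D\ge2$. Then it has a quantifier-free equivalent whose degrees sum to $D^{O(1)}$. In particular, if it defines a subset of $\mathbb R$, that subset is a union of $D^{O(1)}$ intervals.

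Let $A$ be the set of accepted inputs. Call a progression $P\subseteq[M]$ *$\kappa$-regular at a node* if:

- $|P|\ge B^{1/\kappa}$;
- every input in $P$ reaches that node;
- each number computed before that node agrees on $P$ with a function of the input of complexity at most $\kappa$.

**Lemma 5.** There is an integer $C_2$ such that the following holds for all integers $\kappa\ge C_2$. Let $P$ be $\kappa$-regular at an internal node, and put $\Theta=B^{1/\kappa^{C_2}}$. Suppose $\Theta\ge W\kappa$ and $A$ has density $\delta>1/\Theta$ on $P$. Then some progression $P'\subseteq P$ is $\kappa^{C_2}$-regular at a child of that node, and $A$ has density at least $\delta-1/\Theta$ on $P'$.

*Proof.* Identify $P$ with $[L]$ by an affine change of variable, which preserves complexity. Put

$$k=8\kappa,\qquad\ell=\lfloor L^{1/4}\rfloor,\qquad H=\lfloor\ell^{1/k^{13}}\rfloor.$$

Each use of quantifier elimination below gives a bound $\kappa^c$, where $c\ge3$ depends only on the primitives. We choose $C_2$ large in terms of $c$ and $k_0$. Since $L\ge B^{1/\kappa}=\Theta^{\kappa^{C_2-1}}$, we then have

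$$\ell^k\ge B,\qquad H\ge\Theta^{c+4}.$$

We first find a progression $P_1\subseteq P$ of length at least $H$ on which the new number agrees with a function $f^*$ of complexity at most $\kappa^c$. For a constant or a primitive, quantifier elimination allows $P_1=P$. So suppose the node computes $\lfloor f\rfloor$, where $f$ has complexity at most $\kappa$.

*Derivatives of $f$.* Let $F(x,y)$ be the product of the distinct irreducible factors of the polynomials describing $f$. The graph has empty interior, so it lies in $\{F=0\}$. The resultant of $F$ and $F_y$ with respect to $y$ is nonzero, and its set $\mathcal E$ of real zeros has at most $2\kappa^2$ elements.

On an interval avoiding $\mathcal E$, the real roots of $F(x,\cdot)$ form disjoint analytic curves. Exactly one irreducible factor vanishes along each curve, and the others have constant sign there. Thus $f$ follows a single curve and is analytic on the interval. Repeated implicit differentiation gives

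$$f^{(k)}(x)=\frac{G_k(x,f(x))}{F_y(x,f(x))^{2k-1}}\qquad(x\notin\mathcal E)$$

for a polynomial $G_k$ of degree at most $2k\kappa$. By quantifier elimination, the set

$$\mathcal Z=\{x\notin\mathcal E:\ |f^{(k)}(x)|>2^kB\ell^{-2k}\}$$

is a union of at most $\kappa^c$ intervals.

Each of these intervals contains at most $k\ell^2$ elements of $[L]$. Otherwise it contains elements $x,x+\ell^2,\dots,x+k\ell^2$. The $k$th difference of $f$ on them has magnitude at most $2^kB$, by Lemma 4. It also equals $\ell^{2k}f^{(k)}(\xi)$ for some $\xi$ in the interval, a contradiction.

*Removing the floor.* Cut $[L]$ into blocks of $\ell$ consecutive integers, discarding the remainder and every block whose convex hull meets $\mathcal E\cup\mathcal Z$. The fraction discarded is at most

$$(2\kappa^c+1)(k+2)\ell^2/L\le\kappa^{c+2}/H\le\Theta^{-2}.$$

On the chosen block, $f$ differs from a Taylor polynomial of degree $k-1$ by at most $2^kB\ell^{-k}/k!\le1/8$.

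Apply Lemma 3 to that polynomial. With a further loss of at most $6/H\le\Theta^{-2}$, we obtain $P_1$ of length $H$ on which $|f-p-\gamma|\le1/4$ and $p$ takes integer values. Put $m=\lfloor\gamma+1/4\rfloor$ and define

$$f^*=\begin{cases}p+m&\text{if }f-p\ge m,\\ p+m-1&\text{otherwise.}\end{cases}$$

Then $f^*=\lfloor f\rfloor$ on $P_1$, and $f^*$ has complexity at most $\kappa^c$.

*Fixing the branch.* For every type of node, the preimage under $f^*$ of each branching interval is a union of at most $\kappa^c$ intervals. Cut $P_1$ into blocks of $\lceil\Theta\rceil$ consecutive terms. Discard the remainder and every block whose convex hull contains an endpoint of one of these intervals. The fraction discarded is at most $(2W\kappa^c+1)\cdot2\Theta/H\le\Theta^{-2}$.

All inputs in the chosen block go to the same child. The total loss of density is at most $3\Theta^{-2}\le1/\Theta$. ∎

### S5 Proof of Theorem 2

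Take $C_1$ to be an integer with $2^{C_1}\ge C_2$. Put $\kappa_0=2^{C_1T^2}$ and $\kappa_{t+1}=\kappa_t^{C_2}$. Then $[M]$ is $\kappa_0$-regular at the root. For $C$ large, $K=2^{2^{CT}}$ exceeds both $\kappa_T$ and $2T$. For every $t<T$ the hypothesis gives

$$B^{1/\kappa_{t+1}}\ge M^{1/K}\ge WK/\delta.$$

We can therefore apply Lemma 5 repeatedly until we reach a leaf. Each application loses at most $\delta/K$ in density, so the density stays at least $\delta/2>\delta/K$.

The final progression has at least $M^{1/K}$ terms, and all of them reach the same leaf. At least one is accepted, so all are accepted. ∎
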